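# The Minimax Control Effort of Model Reference Adaptive Control Without System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model reference adaptive control (MRAC) seeks gains under which an unknown plant behaves like a reference model. Recent work on data informativity shows that such gains can be reached from data that do not identify the plant. With redundant inputs there are infinitely many matching gains, and they differ in control effort. This paper determines how much extra effort is caused by not identifying the plant. We consider noise-free discrete-time linear plants with measured state, nonzero initial state, solvable matching equations and $\nu\ge1$ redundant inputs. Effort is the squared norm of the gains relative to that of the smallest matching gains. Without prior bounds on the plant, consider all convergent randomized adaptive laws whose data fall short of full rank by at least $d$, where $1\le d\le\nu$. Their least worst-case expected effort is *exactly* $(\nu-1)/(\nu-d-1)$ if $d\le\nu-2$, and is infinite otherwise. Moreover, identification can be avoided with probability bounded away from zero, at finite worst-case expected effort, *if and only if* $\nu\ge3$. If the plant lies in a known compact class closed under orthogonal input transformations, the threshold changes: a rank deficiency $d\le\nu$ is compatible with uniformly bounded effort if and only if $d$ is at most the state dimension.

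## I. Introduction

A central objective in MRAC is convergence of the adaptive gains to a solution of the matching equations. If the input matrix has full column rank, this solution is unique. Many plants, however, have more actuators than independent input directions. All matching gains then produce the same state response, but some use far larger inputs than others.

Meanwhile, the data informativity approach [4] has shown that control can require less information than identification. For plants with redundant inputs, this raises a question: *how large are the gains reached by an adaptive law that does not identify the plant?* We first review the two lines of work that bear on it.

### A. State of the art on identification in MRAC

Classical results obtain gain convergence from persistent excitation [6], and later ones from initial excitation [7]. Wang, Baldi and van Waarde characterized the data that are informative for model reference control [2]. In [1], they constructed a convergent adaptive law that collects such data within $n+m$ steps, for $n$ states and $m$ inputs, and showed that these data need not identify the plant. A continuous-time version with noise is given in [3].

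Both examples of [1] have redundant inputs, and different runs converge to different gains. The size of these gains is not analyzed there.

### B. State of the art on control effort and random subspaces

Distributing effort among redundant actuators is the subject of control allocation [8], which has adaptive variants [9]. For data-driven open-loop control, [10] counts the experiments needed to recover the exact minimum-energy input. To our knowledge, the optimal trade-off between effort and incomplete identification has not been determined for adaptive control.

The closest mathematical results come from numerical linear algebra. Epperly and Webber [11] prove that a random orthonormal embedding is minimax optimal for sketch-and-solve least squares, among data-independent embeddings of a fixed size. Their formulas, like ours, involve inverse moments of beta distributions. Adaptive matrix-vector queries are treated by rotation invariance in [12], [13], and we use this idea.

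An adaptive law has further freedom. It can decide from the data when to stop exploring, and each of its samples depends on both unknown system matrices. We handle the first issue with nearly flat priors, in the spirit of Kiefer [14]. For the second, we show that in the worst case $n$ samples reveal almost nothing about the input matrix.

### C. Contributions

The setting is that of [1], with $\nu\ge1$ redundant inputs and a nonzero initial state.

- We give an adaptive law that reaches exact matching gains in $n+m-d$ steps, for any $0\le d\le\nu$, and compute its expected effort (Theorem 1).
- Without prior bounds on the plant, we prove that one of these laws is minimax optimal for every loss that is continuous, convex and nondecreasing in the effort and arbitrary in the rank deficiency (Theorem 2). The comparison is with all convergent laws, including randomized and discontinuous ones. This yields the threshold of three redundant inputs and the exact trade-off between samples and effort (Corollaries 1–3).
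- For a known compact class closed under orthogonal input transformations, we prove that a rank deficiency $d\le\nu$ allows uniformly bounded effort exactly when $d\le n$ (Theorem 3).

### D. Outline

Section II collects facts on random matrices, and Section III formulates the problem. Section IV presents the adaptive law, and Section V proves its optimality. Section VI treats prior knowledge. Sections VII and VIII contain examples and conclusions.

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm and $e_i$ for the unit vectors. For a matrix $M$, the pseudoinverse is $M^\dagger$, the $i$th largest singular value is $\sigma_i(M)$, and $M_{[j]}$ consists of the first $j$ columns. The distance from the last row of $M$ to the span of the other rows is $\delta(M)$. If $M$ has $\rho$ rows and rank $\rho$, then $|M^\dagger e_\rho|=1/\delta(M)$.

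The symbol $\sim$ denotes equality in distribution. A matrix is *Gaussian* if its entries are independent standard normal variables. A random matrix $N$ is *invariant* if $NQ\sim N$ for every fixed orthogonal $Q$.

Fix integers $1\le\rho<m$ and put $\nu=m-\rho$. For $0\le d\le\nu$, let

$$R_d=1+\frac{\chi^2_d}{\chi^2_{\nu+1-d}},$$

where the chi-square variables are independent and $R_0=1$. For $d\ge1$, the variable $R_d$ is unbounded and

$$\mathbb E R_d=\begin{cases}\dfrac{\nu-1}{\nu-d-1}&\text{if } d\le\nu-2,\\[1ex] \infty&\text{otherwise.}\end{cases}\tag{1}$$

### B. Invariant random matrices

The first lemma is a form of the invariance principle in [12], [13].

**Lemma 1.** Let $N$ be invariant with $\ell$ columns. Let $q_1,\dots,q_\ell$ be orthonormal, with $q_j$ a Borel function of $Nq_1,\dots,Nq_{j-1}$. Then $N[q_1\ \cdots\ q_\ell]\sim N$.

*Proof.* Put $Q_0=I$ and $Q_j=Q_{j-1}\operatorname{diag}(I_{j-1},O_j)$, where $O_j$ is the Householder reflection, or the identity, that makes column $j$ of $Q_j$ equal to $q_j$. The first $j-1$ columns of $NQ_{j-1}$ determine $O_j$. If $NQ_{j-1}\sim N$, then the other columns are conditionally invariant given these. Hence $NQ_j\sim N$, and the claim follows by induction. ∎

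The following decomposition will be used twice. Let $\Gamma\in\mathbb R^{\rho\times m}$ be Gaussian, with first $\rho-1$ rows $H$ and last row $g^\top$. Fix $\rho\le j\le m$ and write the last row of $\Gamma_{[j]}$ as

$$c^\top H_{[j]}+a\theta^\top,\qquad \theta\in\ker H_{[j]},\quad |\theta|=1,\quad a=\delta(\Gamma_{[j]}).\tag{2}$$

Let $b$ be the norm of the projection of $g$ onto the orthogonal complement of $\ker H_{[j]}\times\{0\}$ in $\ker H$. Then $\delta(\Gamma)^2=a^2+b^2$. Given $(H,\theta)$, the variables $a^2$ and $b^2$ are independent chi-squares with $j-\rho+1$ and $m-j$ degrees of freedom. Therefore

$$\kappa_j:=\frac{\delta(\Gamma)^2}{\delta(\Gamma_{[j]})^2}\sim R_{m-j},\quad\text{and $\kappa_j$ is independent of }(H,\theta).\tag{3}$$

For $M\in\mathbb R^{\rho\times m}$ of rank $\rho$ and a matrix $Z\ne0$ with $\rho$ rows, define

$$\tau_j(M,Z)=\|M_{[j]}^\dagger Z\|^2/\|M^\dagger Z\|^2 .$$

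**Lemma 2.** Let $M$ be uniformly distributed over the $\rho\times m$ matrices with orthonormal rows. Fix $Z\neq0$ and $\rho\le j\le m$. Then $M_{[j]}$ has rank $\rho$ almost surely, and $\tau_j(M,Z)$ is a convex combination, with fixed weights, of variables distributed as $R_{m-j}$.

*Proof.* By Gram–Schmidt, we may take $\Gamma=\Delta M$ with $\Delta$ lower triangular and $\Delta_{\rho\rho}=\delta(\Gamma)$. This gives the rank claim. Since $\Delta^{-1}e_\rho=e_\rho/\delta(\Gamma)$, it also gives $|M_{[j]}^\dagger e_\rho|^2=\kappa_j$. The distribution of $M$ is unchanged by orthogonal transformations on the left, so $|M_{[j]}^\dagger z|^2\sim R_{m-j}$ for every unit vector $z$. Now sum over the columns of $Z$ and use $\|M^\dagger Z\|=\|Z\|$. ∎

## III. Problem Formulation

Consider the plant and the reference model

$$x(t+1)=Ax(t)+Bu(t),\qquad x_{\rm m}(t+1)=A_{\rm m}x_{\rm m}(t)+B_{\rm m}r(t),$$

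with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$ and $r(t)\in\mathbb R^p$. As in [1], $(A_{\rm m},B_{\rm m})$ is controllable and $A_{\rm m}$ is Schur. A gain $G=[K\ \ L]$ solves the matching equations if

$$BG=C,\qquad C:=[A_{\rm m}-A\ \ \ B_{\rm m}].\tag{4}$$

Assume $\operatorname{rank}B_{\rm m}\le\rho\le n$. Let $\mathcal M$ be the set of plants $(A,B)$ for which $\operatorname{rank}B=\rho$ and (4) is solvable. These plants are controllable and have $\nu=\dim\ker B$ *redundant inputs*. The matching gain of least norm is $G^*=B^\dagger C\ne0$.

Fix an initial state $x(0)$ and a bounded reference $r$. An *adaptive law* consists of a random seed $\omega$, independent of the plant, and Borel maps that compute $G(t)$ and $v(t)$ from $\omega,x(0),\dots,x(t)$. The input is

$$u(t)=G(t)\begin{bmatrix}x(t)\\ r(t)\end{bmatrix}+v(t).$$

The maps may depend on the reference model, on $r$ and on $\rho$. A law is *convergent on* $\mathcal P\subseteq\mathcal M$ if $BG(t)\to C$ almost surely for every plant in $\mathcal P$. For deterministic laws, this is the convergence notion of [1].

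Let $X_-(t)$ and $U_-(t)$ collect the states and inputs at times $0,\dots,t-1$.

**Definition 1.** The *defect* and the *effort* of a closed-loop trajectory are

$$D=n+m-\lim_{t\to\infty}\operatorname{rank}\begin{bmatrix}X_-(t)\\U_-(t)\end{bmatrix},\qquad J=\liminf_{t\to\infty}\frac{\|G(t)\|^2}{\|G^*\|^2}.$$

The linear systems compatible with the whole trajectory form an affine space of dimension $nD$. Thus the data identify the plant exactly when $D=0$; see [4].

A *loss* is a function $f:[0,\infty]\times\{0,1,\dots\}\to[0,\infty]$ that is continuous and nondecreasing in its first argument. It is *convex* if each $f(\cdot,d)$ is convex on $[0,\infty)$. We allow $f(\cdot,d)\equiv\infty$, which forbids the defect $d$.

**Problem 1.** Given a convex loss $f$, find the minimum of $\sup_{(A,B)\in\mathcal M}\mathbb E f(J,D)$ over all laws convergent on $\mathcal M$, and construct a law that attains it. The expectation is over the seed.

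**Remark 1** (Input power). The theorems and their proofs remain valid if $\|G\|$ is replaced by $\|G\Lambda\|$ for a fixed invertible $\Lambda$. If $\Lambda\Lambda^\top$ is the time-averaged second moment of $(x_{\rm m},r)$, then $\|G\Lambda\|^2$ is the long-run average of $|u(t)|^2$ under a constant matching gain $G$.

## IV. MRAC on a Random Input Subspace

Let $0\le d\le\nu$ and $k=m-d$. The following law, denoted by $\mathcal L_d$, runs the rank-increasing experiment of van Waarde [5] inside a random subspace.

1. Draw $S\in\mathbb R^{m\times k}$ uniformly among the matrices with orthonormal columns.
2. For $t<n+k$, set $G(t)=0$. If $x(t)\notin\operatorname{im}X_-(t)$, set $v(t)=0$. Otherwise, let $v(t)$ be the next unused column of $S$, or zero if none is left. Here $\operatorname{im}X_-(0)=\{0\}$.
3. For $t\ge n+k$, set $v(t)=0$ and $G(t)=S(BS)^\dagger C$, computing $A$ and $BS$ from the data.

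**Theorem 1.** For every plant in $\mathcal M$ and every $x(0)$, the following hold almost surely. The first $n+m-d$ samples determine $A$ and $BS$, the gain in step 3 solves (4), and $D=d$. Moreover,

$$\mathbb EJ=\mathbb ER_d,\qquad \mathbb Ef(J,D)\le\mathbb Ef(R_d,d)\quad\text{for every convex loss }f.$$

*Proof.* Write $B=WN_0$, where $W$ has full column rank and $N_0$ has orthonormal rows, and write $C=WZ$. Take $S=Q_{[k]}$ with $Q$ uniformly distributed orthogonal, and put $M=N_0Q$. By Lemma 2, $\operatorname{im}BS=\operatorname{im}B$ almost surely. Then $(A,BS)$ is controllable and $S(BS)^\dagger C$ solves (4).

Let $V=\operatorname{im}X_-(t)$, and let $j$ be the number of columns of $S$ used before time $t$. We claim that, for $t\le n+k$,

$$\operatorname{im}\begin{bmatrix}X_-(t)\\U_-(t)\end{bmatrix}=V\times\operatorname{im}S_{[j]},\qquad \dim V+j=t.$$

This holds at $t=0$. Step 2 preserves it unless $x(t)\in V$ and $j=k$. In that case,

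$$AV+\operatorname{im}BS=\operatorname{span}\{x(1),\dots,x(t)\}\subseteq V,$$

so controllability gives $V=\mathbb R^n$ and $t=n+k$. This proves the claim.

At time $n+k$ the data therefore span $\mathbb R^n\times\operatorname{im}S$, and so determine $A$ and $BS$. All later inputs lie in $\operatorname{im}S$, which gives $D=d$. Finally, $J=\tau_k(M,Z)$, and the remaining claims follow from Lemma 2 and convexity. ∎

The signal $v$ has finite support. From time $n+m-d$ on, the error $x-x_{\rm m}$ evolves under $A_{\rm m}$. Hence it decays exponentially and all signals are bounded.

## V. Optimality Among All Adaptive Laws

A law might improve on $\mathcal L_d$ in three ways. It could steer its inputs toward effective directions. It could explore further only when its gains look large. It could also use the $n$ samples that $\mathcal L_d$ spends on $A$ to learn about $B$. We show in turn that none of these helps in the worst case. Define

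$$\operatorname{val}(f)=\min_{0\le d\le\nu}\mathbb Ef(R_d,d).$$

### A. Adaptive choice of directions

A *query procedure* for $N\in\mathbb R^{\rho\times m}$ chooses vectors $w(t)\in\mathbb R^m$ and matrices $\Psi(t)$ as Borel functions of $Nw(0),\dots,Nw(t-1)$. Let $k$ be the dimension of the span of all the $w(t)$.

**Lemma 3.** Let $N$ be invariant and $Z\ne0$ fixed. Suppose a query procedure satisfies $N\Psi(t)\to Z$ almost surely. Then there is a random orthogonal $Q$ such that $M=NQ$ has the following properties:

- (i) $M\sim N$, and each event $\{k=j\}$ is determined by $M_{[j]}$.
- (ii) Almost surely, $\operatorname{im}Z\subseteq\operatorname{im}M_{[k]}$, and $\liminf_t\|\Psi(t)\|\ge\|M_{[j]}^\dagger Z\|$ for all $j\ge k$.

*Proof.* Apply Gram–Schmidt to $w(0),w(1),\dots$, skipping dependent vectors, to obtain $q_1,\dots,q_k$. Continue with $e_1,\dots,e_m$ to complete $Q=[q_1\ \cdots\ q_m]$.

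From $M_{[j]}$ one can replay the procedure, recovering $q_1,\dots,q_j$ and answering every query until one leaves their span. If such a query occurs, then $k>j$ and this query determines $q_{j+1}$. Otherwise the whole run is determined, including $k$, $Q$ and all $\Psi(t)$. Lemma 1 now gives (i).

Fix $j$. Changing the sign of the last $m-j$ columns of $M$ preserves its distribution. On $\{k=j\}$, it also leaves $k$, $Q$ and $\Psi(t)$ unchanged. Hence, almost surely on this event,

$$MQ^\top\Psi(t)\to Z\quad\text{and}\quad M\operatorname{diag}(I_j,-I)Q^\top\Psi(t)\to Z.$$

Averaging gives $M_{[k]}Q_{[k]}^\top\Psi(t)\to Z$, which proves the inclusion in (ii). For $j\ge k$, pad $Q_{[k]}^\top\Psi(t)$ with zero rows to obtain $\Psi'(t)$ with $M_{[j]}\Psi'(t)\to Z$. Since $M_{[j]}^\dagger M_{[j]}$ is an orthogonal projector,

$$\|\Psi(t)\|\ge\|M_{[j]}^\dagger M_{[j]}\Psi'(t)\|\to\|M_{[j]}^\dagger Z\|.\qquad∎$$

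The construction is jointly Borel in any additional parameters of the procedure, so the lemma can be applied conditionally.

### B. Adaptive stopping

We next construct a distribution under which the explored columns say almost nothing about the benefit of exploring the others.

**Lemma 4.** Let $f$ be a bounded loss, $\eta>0$, and $Z$ a random matrix with $\rho$ rows and rank $\rho$. There is an invariant distribution $\mu$ on the $\rho\times m$ matrices of rank $\rho$, depending only on $f$, $\eta$ and the distribution of $Z$, with the following property.

Let $\zeta$ be any random element, and let $M\sim\mu$ be independent of $(Z,\zeta)$. Let $k\in\{\rho,\dots,m\}$ be such that each event $\{k=j\}$ is determined by $(Z,\zeta,M_{[j]})$. Then

$$\mathbb Ef\big(\tau_k(M,Z),m-k\big)\ge\operatorname{val}(f)-\eta.$$

*Proof.* Let $\Gamma\in\mathbb R^{\rho\times m}$ and $h\in\mathbb R^{\rho-1}$ be Gaussian, and let $\log s$ be uniform on $[-2\lambda,-\lambda]$. Take these independent of each other and of $(Z,\zeta)$. Let $\mu$ be the distribution of

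$$M=\Delta\Gamma,\qquad \Delta=\begin{bmatrix}I&0\\h^\top&s\end{bmatrix}.$$

It is invariant. Fix $j\in\{\rho,\dots,m\}$ and let $\lambda\to\infty$.

First, $s\Delta^{-1}\to e_\rho[-h^\top\ \ 1]$. Since $M_{[j]}^\dagger=\Gamma_{[j]}^\dagger\Delta^{-1}$, we obtain

$$s\|M_{[j]}^\dagger Z\|\to\frac{\|[-h^\top\ \ 1]Z\|}{\delta(\Gamma_{[j]})}$$

in probability. The numerator is positive because $Z$ has full row rank. Dividing by the same relation for $j=m$ gives $\tau_j(M,Z)\to\kappa_j$ in probability, and so

$$\mathbb E\big|f(\tau_j(M,Z),m-j)-f(\kappa_j,m-j)\big|\to0.\tag{5}$$

Second, use (2) to compare

$$M_{[j]}=\begin{bmatrix}H_{[j]}\\(h+sc)^\top H_{[j]}+sa\theta^\top\end{bmatrix}\quad\text{with}\quad M'=\begin{bmatrix}H_{[j]}\\h^\top H_{[j]}+s\theta^\top\end{bmatrix}.$$

Given $\Gamma$, the total variation distance between the distributions of $(h+sc,sa)$ and $(h,s)$ is at most

$$\min\{1,\ e^{-\lambda}|c|+|\log a|/\lambda\}.$$

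The two terms in the sum account for shifting the Gaussian vector $h$ at fixed $s$, and for shifting the uniform variable $\log s$. By dominated convergence, the total variation distance between the distributions of $(M_{[j]},\kappa_j)$ and $(M',\kappa_j)$ tends to zero. By (3), $M'$ is independent of $\kappa_j$. Therefore

$$\mathbb E\big[\mathbf 1_{\{k=j\}}f(\kappa_j,m-j)\big]=\mathbb P(k=j)\,\mathbb Ef(R_{m-j},m-j)+o(1),$$

uniformly over $\zeta$ and $k$. Summing over $j$ and using (5) proves the claim for large $\lambda$. ∎

### C. The first $n$ samples

Choose $W\in\mathbb R^{n\times\rho}$ with orthonormal columns such that $B_{\rm m}=WL_0$ for some $L_0$. Fix any adaptive law, and consider the random plant

$$A=A_{\rm m}-WF,\qquad B=\varepsilon WN.\tag{6}$$

Here $F\in\mathbb R^{\rho\times n}$ is Gaussian, $N\in\mathbb R^{\rho\times m}$ is random of rank $\rho$, and $F,N,\omega$ are independent. For $\varepsilon>0$, this plant lies in $\mathcal M$. Its dynamics are

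$$x(t+1)=A_{\rm m}x(t)-Wy(t),\qquad y(t):=Fx(t)-\varepsilon Nu(t).\tag{7}$$

Put $Y=[y(0)\ \cdots\ y(n-1)]$, $X=X_-(n)$ and $U=U_-(n)$. By (7), $X$ and $U$ are functions of $(Y,\omega)$ that do not involve $\varepsilon$ or $N$. For $\varepsilon\ge0$, let $\mathbb P_\varepsilon$ be the distribution of $(Y,N,\omega)$.

**Lemma 5.** Assume $x(0)\ne0$. Then:

- (i) $X$ is invertible $\mathbb P_\varepsilon$-almost surely, for every $\varepsilon\ge0$.
- (ii) Under $\mathbb P_0$, the elements $Y,N,\omega$ are independent and $YX^{-1}$ is Gaussian.
- (iii) All $\mathbb P_\varepsilon$ have the same null sets, and $\mathbb P_\varepsilon\to\mathbb P_0$ in total variation as $\varepsilon\to0$.

*Proof.* Condition on $(N,\omega)$. Obtain $q_0,\dots,q_{n-1}$ from $x(0),\dots,x(n-1)$ by Gram–Schmidt, substituting the first admissible unit vector whenever a state lies in the preceding span. Each $q_t$ is a function of $Fq_0,\dots,Fq_{t-1}$. By Lemma 1, the vectors $Fq_t$ are independent and Gaussian.

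Suppose $x(0),\dots,x(t)$ are linearly independent, with span $V$. Then $y(0),\dots,y(t-1)$ and $Fq_0,\dots,Fq_{t-1}$ determine each other, and

$$y(t)=\alpha_tFq_t+\text{a function of }y(0),\dots,y(t-1),\qquad \alpha_t=q_t^\top x(t)>0.\tag{8}$$

Hence $y(t)$ has a conditional density.

If $t+1<n$, then $A_{\rm m}x(t)+\operatorname{im}W\not\subseteq V$. Otherwise, (7) would make $V$ a proper $A_{\rm m}$-invariant subspace containing $\operatorname{im}B_{\rm m}$, contradicting controllability; this step is the argument of [15]. Thus $x(t+1)\notin V$ almost surely. Induction from $x(0)\ne0$ proves (i).

For $\varepsilon=0$, the matrix $Y$ depends only on $F$, and $YX^{-1}=F$. This proves (ii).

Finally, multiply the conditional densities from (8) and use $\prod_t\alpha_t=|\det X|$. The density of $Y$ given $(N,\omega)$ is

$$|\det X|^{-\rho}\,\varphi\big((Y+\varepsilon NU)X^{-1}\big)\quad\text{on }\{\det X\ne0\},$$

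where $\varphi$ is the Gaussian density on $\mathbb R^{\rho\times n}$. These densities are positive on the same set and converge pointwise as $\varepsilon\to0$. Scheffé's lemma gives (iii). ∎

### D. The minimax theorem

We can now solve Problem 1.

**Theorem 2.** Assume $x(0)\ne0$. For every loss $f$, every law convergent on $\mathcal M$ satisfies

$$\sup_{(A,B)\in\mathcal M}\mathbb Ef(J,D)\ \ge\ \min_{0\le d\le\nu}\mathbb Ef(R_d,d).$$

If $f$ is convex, equality is attained by $\mathcal L_d$ for any minimizing $d$.

*Proof.* The last claim follows from the inequality and Theorem 1. For the inequality, truncation and monotone convergence allow us to assume that $f$ is bounded.

Fix $\eta>0$. Take $\mu$ from Lemma 4 for the distribution of $[F\ \ L_0]$, which has rank $\rho$ almost surely because $\rho\le n$. Consider the plant (6) with $N\sim\mu$ and $\varepsilon>0$. Define

$$\zeta=(Y,\omega),\quad F_0=YX^{-1},\quad K_0=UX^{-1},\quad Z=[F_0\ \ L_0].$$

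The last three are functions of $\zeta$, and $F=F_0+\varepsilon NK_0$.

For fixed $\varepsilon$, this identity expresses the plant, and hence $J$ and $D$, as functions of $(Y,N,\omega)$. We evaluate these functions under $\mathbb P_0$, writing $\mathbb E_0$ for the expectation. By Lemma 5(iii), $BG(t)\to C$ also holds $\mathbb P_0$-almost surely, and

$$\sup_{\mathcal M}\mathbb Ef(J,D)\ge\mathbb E_\varepsilon f(J,D)\ge\mathbb E_0f(J,D)-o(1)\quad\text{as }\varepsilon\to0.\tag{9}$$

Set $w(t)=u(t)-K_0x(t)$ and $\Psi(t)=\varepsilon\big(G(t)-[K_0\ \ 0]\big)$. The dynamics and the convergence condition become

$$x(t+1)=(A_{\rm m}-WF_0)x(t)+\varepsilon WNw(t),\qquad N\Psi(t)\to Z.$$

Given $\zeta$, the law is therefore a query procedure for $N$. Under $\mathbb P_0$, the conditional distribution of $N$ is $\mu$. Since $X$ is invertible and $w(t)=0$ for $t<n$, the limiting rank of the data is $n+k$. Thus $D=m-k$.

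Apply Lemma 3 conditionally on $\zeta$. It gives $M=NQ\sim\mu$, independent of $\zeta$. It also gives $k\ge\rho$, because $Z$ has rank $\rho$. Furthermore,

$$\varepsilon G^*=N^\dagger[F\ \ L_0]=N^\dagger Z+\varepsilon N^\dagger N[K_0\ \ 0],\qquad \|N^\dagger Z\|=\|M^\dagger Z\|.$$

Lemma 3(ii) and the triangle inequality yield $J\ge J_{k,\varepsilon}$, where

$$J_{j,\varepsilon}=\left(\frac{\max\{0,\ \|M_{[j]}^\dagger Z\|-\varepsilon\|K_0\|\}}{\|M^\dagger Z\|+\varepsilon\|K_0\|}\right)^2 .$$

The joint distribution of $(M,Z,K_0)$ under $\mathbb P_0$ does not depend on $\varepsilon$. Dominated convergence therefore gives

$$\sum_{j=\rho}^m\mathbb E_0\big|f(J_{j,\varepsilon},m-j)-f(\tau_j(M,Z),m-j)\big|\to0.$$

The variable $k$ may depend on $\varepsilon$, but Lemma 4 applies for each $\varepsilon$, by Lemma 3(i) and Lemma 5(ii). Hence

$$\mathbb E_0f(J,D)\ge\mathbb E_0f\big(\tau_k(M,Z),m-k\big)-o(1)\ge\operatorname{val}(f)-\eta-o(1).$$

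Combine this with (9), let $\varepsilon\to0$, and then let $\eta\to0$. ∎

### E. Consequences for identification and data informativity

Throughout this subsection, $x(0)\ne0$ and all laws are convergent on $\mathcal M$.

**Corollary 1.** Let $1\le d\le\nu$. Among laws with $D\ge d$ almost surely for every plant, the minimum of $\sup_{\mathcal M}\mathbb EJ$ is given by (1). If $d=\nu$, every such law even has $\sup_{\mathcal M}\mathbb E\sqrt J=\infty$.

*Proof.* Apply Theorem 2 with $f(z,d')=z$ for $d'\ge d$ and $f=\infty$ otherwise, noting that (1) is nondecreasing in $d$. For the second claim, replace $z$ by $\sqrt z$ and use $\mathbb E(\chi_1^2)^{-1/2}=\infty$. ∎

A law could instead keep identification as a fallback. The next result covers this option.

**Corollary 2.** Let $0<\pi\le1$. Among laws that leave every plant unidentified with probability at least $\pi$,

$$\min\ \sup_{\mathcal M}\mathbb EJ=\begin{cases}1+\dfrac{\pi}{\nu-2}&\text{if }\nu\ge3,\\[1ex] \infty&\text{if }\nu\le2.\end{cases}$$

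For no such law is there a constant that bounds $J$ almost surely for all plants in $\mathcal M$.

*Proof.* Take $f(z,d)=z+c\mathbf 1_{\{d=0\}}$, with $c$ finite and $0\le c\le\mathbb ER_1-1$. Then $\operatorname{val}(f)=1+c$. Since $\mathbb P(D=0)\le1-\pi$, Theorem 2 gives $\sup\mathbb EJ\ge1+c\pi$. By (1), we may take $c=1/(\nu-2)$ if $\nu\ge3$, and $c$ arbitrarily large otherwise. The bound is attained by running $\mathcal L_1$ with probability $\pi$ and $\mathcal L_0$ otherwise.

For the last claim, fix $b\ge1$ and take $f(z,d)=\max\{z-b,0\}+c\mathbf 1_{\{d=0\}}$. Each $R_d$ with $d\ge1$ is unbounded, so $\operatorname{val}(f)=c$ for small $c>0$. Hence $\sup\mathbb E\max\{J-b,0\}\ge c\pi>0$. ∎

Following [2], data are *informative for model reference control* if one gain matches all systems compatible with them. An *informative experiment* is a causal, possibly randomized input design with a stopping time $T$. For every plant in $\mathcal M$, it almost surely stops and returns such a gain. Its effort $J$ is that of the returned gain.

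**Corollary 3.** Let $1\le d\le\nu$. Among informative experiments with $T\le n+m-d$, the minimum of $\sup_{\mathcal M}\mathbb EJ$ is given by (1). Among all informative experiments, and for any cost $c>0$ per sample,

$$\min\ \sup_{\mathcal M}\mathbb E[J+cT]=\min_{0\le d'\le\nu}\big\{\mathbb ER_{d'}+c(n+m-d')\big\}.$$

*Proof.* Let $[K\ \ L]$ be the returned gain, and let $z^\top$ annihilate the state-input data at time $T$. Then $[A\ \ B]+e_1z^\top$ is compatible with the data, so

$$z^\top\begin{bmatrix}I&0\\K&L\end{bmatrix}=0.$$

Applying this gain forever thus does not increase the rank of the data. We obtain a convergent law with $T\ge n+m-D$. The lower bounds follow from Corollary 1 and Theorem 2, and Theorem 1 shows that they are attained. ∎

In particular, a worst-case expected effort of at most $1+\alpha$ allows a saving of exactly $\lfloor\alpha(\nu-1)/(1+\alpha)\rfloor$ samples on the guarantee $n+m$ of [1].

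## VI. The Role of Prior Knowledge

The hard plants in Theorem 2 have small input matrices, which are also ill-conditioned if $\rho>1$. We now ask what changes when such plants are excluded. By Corollary 2, no positive defect allows uniformly bounded effort on $\mathcal M$. Prior bounds raise the admissible defect to $\min\{n,\nu\}$, within the range $d\le\nu$.

**Theorem 3.** Let $\mathcal P\subseteq\mathcal M$ be nonempty and closed under $(A,B)\mapsto(A,BQ)$ for all orthogonal $Q$. Let $1\le d\le\nu$. Consider laws convergent on $\mathcal P$ with $D\ge d$ almost surely for every plant in $\mathcal P$.

- (i) If $d>n$, every such law has $\sup_{\mathcal P}\mathbb EJ\ge\mathbb ER_{d-n}$, and no constant bounds $J$ almost surely throughout $\mathcal P$.
- (ii) If $d\le n$, $\mathcal P$ is compact and $x(0)\ne0$, some such law has $J$ almost surely bounded by one constant throughout $\mathcal P$.

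*Proof.* (i) Fix $(A,B)\in\mathcal P$, and write $B=WN_0$ and $C=WZ$ as in Theorem 1. Consider the plant $(A,WN)$, where $N=N_0Q$ and $Q$ is uniformly distributed orthogonal. Given $\omega$, the law is a query procedure with $w=u$ and $\Psi=G$. Its inputs span at most $j=n+m-d$ dimensions, and $\rho\le j<m$. Lemma 3 gives $J\ge\tau_j(M,Z)$ with $M\sim N$. Since $m-j=d-n\ge1$, both claims follow from Lemma 2.

(ii) Let $b_i$ be the columns of $B$, and put $\beta=\min_{\mathcal P}\sigma_\rho(B)/(2\sqrt d)>0$. The law has a small parameter $\gamma>0$. All $O(\cdot)$ terms below are uniform over $\mathcal P$ and the seed.

For $t<n$, apply $u=K_0x$ with

$$K_0=\gamma^{-\rho-1}[e_1\ \cdots\ e_d\ \ 0]+\Xi\in\mathbb R^{m\times n},$$

where $\Xi$ has independent entries uniform on $[0,1]$. The determinant of $X_-(n)$ is a polynomial in $K_0$. It is not the zero polynomial: apply Lemma 5(i) with $\varepsilon=0$ and $\operatorname{im}W=\operatorname{im}B$, and note that every $A_{\rm m}-WF$ has the form $A+BK$. Hence the data almost surely determine $A+BK_0$. Its first $d$ columns, multiplied by $\gamma^{\rho+1}$, give estimates $\hat b_i=b_i+O(\gamma^{\rho+1})$ for $i\le d$.

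From now on, each input $u=K_0x+w$ reveals $Bw$. Call the indices $1,\dots,d$ *held* and the others *new*. Initially no index is *accepted*. Repeat the following step while fewer than $\rho$ indices are accepted and some held estimate $\hat b_i$ is at distance greater than $\beta$ from the span of the accepted estimates:

> Take a new index $l$ and apply $w=e_i+\gamma e_l$. Set $\hat b_l=(Bw-\hat b_i)/\gamma$. Move $i$ from held to accepted, and $l$ from new to held.

A new index is available because $d+\rho-1<m$. There are at most $\rho$ repetitions, so all estimation errors are $O(\gamma)$. Afterwards, apply $w=e_l$ for each remaining new index.

The $m-d$ applied vectors $w$ form a matrix $\Omega=\Omega_0+O(\gamma)$, where $\Omega_0$ consists of the unit vectors whose indices are not held at the end. In particular, $\Omega$ has full column rank for small $\gamma$.

We claim that, for each sufficiently small $\gamma$, the value $\sigma_\rho(B\Omega)$ is bounded away from zero over $\mathcal P$ and the seed. Otherwise, there is a sequence of runs with $\gamma\to0$ and $\sigma_\rho(B\Omega)\to0$. Pass to a subsequence along which the plants converge in $\mathcal P$ and all index choices are the same. The limit satisfies $\operatorname{rank}B\Omega_0<\rho$.

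If $\ell$ indices are accepted, their estimates have Gram determinant at least $\beta^{2\ell}$. The accepted columns of the limit are thus independent, so $\ell<\rho$. The loop therefore ended with all held estimates within $\beta$ of the span of the accepted ones. By that independence, the same holds for the columns of the limit. Take a unit vector $y\in\operatorname{im}B$ orthogonal to $\operatorname{im}B\Omega_0$. Then

$$\sigma_\rho(B)\le|B^\top y|\le\sqrt d\,\beta,$$

which contradicts the choice of $\beta$. This proves the claim.

Fix such a $\gamma$, and from this point on use the gain

$$G=[K_0\ \ 0]+\Omega(B\Omega)^\dagger[A_{\rm m}-A-BK_0\ \ \ B_{\rm m}].$$

It is computable from the data, solves (4), and is uniformly bounded. Since $\|G^*\|\ge\|B_{\rm m}\|/\|B\|$, the effort is uniformly bounded too. Finally, $u-K_0x\in\operatorname{im}\Omega$ at all times, so $D=d$. ∎

**Remark 2** (Size of the bound). The constant in (ii) depends on $\mathcal P$ and can be very large. Part (i) applies even if the plant is known up to an orthogonal input transformation. Together with Theorem 1, it places the minimax expected effort on $\mathcal P$ between $\mathbb ER_{d-n}$ and $\mathbb ER_d$ when $n<d\le\nu$.

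## VII. Examples

We apply the results to the two systems of [1], with $x(0)\neq0$.

### A. Numerical system

This system has $n=4$ and $m=3$. The kernel of its input matrix is spanned by $z=(3,-2,-1)^\top$, so $\nu=1$. Direct calculation gives $\|G^*\|^2=55/7$. A matching gain $G$ therefore has effort $1+|G^\top z|^2/110$. For the four gains reported in [1], this is approximately $1.83$, $2.31$, $1.04$ and $1.22$.

In those runs, the data become informative after six samples, one fewer than identification requires. By Corollary 3, every informative experiment that always stops this early has infinite worst-case expected effort on $\mathcal M$. With a seventh sample, $\mathcal L_0$ achieves $J=1$.

### B. Aircraft model

Here $n=3$, $m=4$ and $\nu=2$. The runs in [1] become informative after five samples. Corollary 3 gives infinite worst-case expected effort on $\mathcal M$ for a budget of five or six samples, and effort one for seven.

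Intermediate choices appear with more redundancy. For the same $n$ and $\rho$ with $m=11$, identification takes 14 samples. Budgets of 12, 10, 8 and 7 samples have minimax expected efforts $4/3$, $2$, $4$ and $8$, respectively.

## VIII. Conclusions

We have determined the minimax control effort of convergent MRAC as a function of the rank deficiency of its data, for noise-free plants with a nonzero initial state and no prior bounds. A random input subspace of fixed dimension is optimal, even against laws that adapt their directions and their stopping rule. Avoiding identification with probability bounded away from zero has finite worst-case expected effort exactly when there are at least three redundant inputs. On compact classes closed under orthogonal input transformations, a defect $d\le\nu$ allows uniformly bounded effort exactly when $d\le n$. The exact minimax values for a plant known to start at rest, for a given compact class, and for noisy data remain open.
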